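# What a firm's clearance threshold reveals: An inverse approach to production planning with storage costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an inverse problem for a firm which chooses its production and sales rates over a finite period. When the revenue has an asymptote, a firm with a large inventory sells a block at time 0 and keeps only a threshold quantity, which depends on the horizon. We ask what this threshold curve reveals, the discount rate and the block price being known. Given the net demand, it determines the storage cost on the inventory levels that the firm keeps. Given a convex $C^1$ storage cost, it determines the net demand. If the block price is positive, the curves at two discount rates determine both functions, among convex $C^1$ storage costs which are analytic at 0. Finally, finitely many distinct thresholds come from some firm if and only if they increase with the horizon. They come from a firm with a convex storage cost if and only if, in addition, their ratio to the horizon decreases.

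*JEL classification:* C61; D21; D42

*Keywords:* Production planning; Inventory management; Inverse problems; Identification; Testable implications

## 1. Introduction

We consider the producer of a storable good who decides, in continuous time and up to a horizon $T$, how fast to produce and how fast to sell. The revenue is concave, the production cost is convex, and inventories are costly to hold. Models of this kind go back to Arrow et al. (1958). Pekelman (1974) and Feichtinger and Hartl (1985) made the price a decision variable. We use the formulation of Chazal et al. (2003, 2008), in which part of the initial inventory may be sold as a block at time 0. For a convex storage cost, Chazal et al. (2008) construct the optimal plan and find a threshold $\bar s_0(T)$: the firm sells at once whatever it holds above this level.

These works go from the costs to the plan. An outside observer is in the opposite position. The storage cost is hidden, but the quantity kept after a clearance sale and the time left in the season may be visible. This raises our question. *What does the curve $T\mapsto\bar s_0(T)$ reveal about the firm, and which curves can occur?*

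The inverse problem of dynamic economics usually starts from a whole policy function; see Kurz (1969), Boldrin and Montrucchio (1986) and Mitra and Sorger (1999). Closer to us, Klimmek (2014) studies inverse stopping problems with parameter-dependent thresholds, and Kruse and Strack (2019) find the time-dependent transfer which implements a given stopping boundary. Our unknowns are a function of the state and a function of the control. The closest mathematical precedent is the recovery of a potential from the period of its oscillations (Urabe, 1962; Kamimura, 2011). There, the kernel is a known power and the energy is conserved. Here, the kernel is an arbitrary increasing function, it may itself be unknown, and discounting destroys the conservation of energy. To our knowledge, the inverse problem for the clearance threshold has not been considered before.

We assume that the revenue has an asymptote, and that the discount rate and the block price are known. The revenue and the production cost then act on the threshold only through the *net demand*, that is, sales minus production as a function of the marginal revenue. We obtain three identification results.

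- Given the net demand, the threshold curve determines the storage cost on the levels that the firm keeps. No convexity is needed (Theorem 4).
- Given a convex $C^1$ storage cost, the curve determines the net demand (Theorem 5).
- One curve does not determine both functions. Two curves do, if they are separated by a known rise in the unit cost of holding inventory. Here the storage costs are convex, $C^1$ and analytic at 0, and the marginal holding cost, interest included, is positive at 0 (Theorem 6). When the block price is positive, a rise in the discount rate is enough.

We then describe the possible curves. Before it reaches its final level, the threshold can be any continuous increasing function which starts from 0 with an infinite slope (Theorem 7). Convexity of the storage cost is nevertheless testable. On finitely many distinct observations, it adds exactly one restriction: the ratio $\bar s_0(T)/T$ must decrease (Theorem 8). This is a test in the sense of Afriat (1967).

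Section 2 sets out the model. Section 3 expresses the threshold through a scalar integral equation. Section 4 states and discusses the main results, which are proved in Section 5. The proofs of the preliminary results are in the appendices.

## 2. The model formulation

The firm starts with an inventory $s_0>0$. A plan is a triplet $(\alpha,x,y)\in\mathbb R^+\times L^1_+[0,T]\times L^1_+[0,T]$, made of a block sold at time 0, a sales rate and a production rate, such that

$$S(t)\triangleq s_0-\alpha-\int_0^t[x(u)-y(u)]\,du\ge0,\qquad t\in(0,T].$$

Given a revenue $\pi$, a production cost $c$, a storage cost $s$ and a discount rate $\lambda>0$, the firm maximizes

$$J(\alpha,x,y)\triangleq\alpha p_\infty+\int_0^Te^{-\lambda t}\big[\pi(x(t))-c(y(t))-s(S(t))\big]\,dt,$$

where $p_\infty\triangleq\lim_{x\to\infty}\pi(x)/x$ is the block price. The words *increasing* and *decreasing* are always meant strictly. A *firm* is a quadruple $(\pi,c,s,\lambda)$ satisfying the following conditions.

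**Standing assumption (H).**

(i) $\pi$ and $c$ are continuous and non-decreasing on $\mathbb R^+$, and vanish exactly at 0. The function $\pi$ is concave, $c$ is convex, and $\pi-c$ has a unique maximum point $a>0$.

(ii) $\pi$ is differentiable on $(0,\infty)$ and $\dot\pi$ is decreasing on $[a,\infty)$. The function $c$ is differentiable on $\mathbb R^+$ and $\dot c$ is increasing on $[0,a]$.

(iii) $s$ is continuous, increasing and unbounded on $\mathbb R^+$, with $s(0)=0$.

(iv) $\pi(x)-p_\infty x$ is bounded.

Put $p_a\triangleq\dot\pi(a)=\dot c(a)$. For $z\in(p_\infty,p_a]$, the function $\pi(x)-c(y)-z(x-y)$ is maximal at

$$x_z=\dot\pi^{-1}(z)\in[a,\infty),\qquad y_z=\dot c^{-1}(\max\{z,\dot c(0)\})\in[0,a].$$

The *net demand* $\Delta(z)\triangleq x_z-y_z$ is a continuous decreasing bijection from $(p_\infty,p_a]$ onto $\mathbb R^+$. By the envelope theorem,

$$\max_{x,y\ge0}\{\pi(x)-c(y)-z(x-y)\}=\pi(a)-c(a)+\int_z^{p_a}\Delta. \tag{1}$$

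Thus (iv) means that $M\triangleq\int_{p_\infty}^{p_a}\Delta$ is finite.

The *threshold* $\bar s_0(T)$ is the number such that, for every $s_0\ge\bar s_0(T)$, an optimal plan exists and every optimal plan has $\alpha=s_0-\bar s_0(T)$. We prove its existence in Proposition 3. Under the assumptions of Chazal et al. (2008), it is the threshold of their Section 4.

**Remark 1.** In the setting of Chazal et al. (2008), no block is ever sold if (iv) fails. Indeed, suppose that $\alpha>0$ in the optimal plan. By their Proposition 3, $z=\dot\pi(x)$ satisfies $z(0+)=p_\infty$, $x-y=\Delta(z)$ and $\dot z=\lambda z+\dot s(S)$ near 0. Since $\dot z$ is bounded, $\int_{p_\infty}^{z(t)}\Delta=\int_0^t(x-y)\dot z\,du<\infty$.

## 3. Characterization of the threshold

### 3.1. The forward equation

We encode the firm in two functions. The first is the holding cost, interest included:

$$\sigma(S)\triangleq s(S)+\lambda p_\infty S.$$

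The second is the inverse $K:[0,M]\to[0,p_a-p_\infty]$ of $p\mapsto\int_{p_\infty}^{p_\infty+p}\Delta$, extended by $K(M)$ on $[M,\infty)$. Its derivative

$$k\triangleq\dot K=\frac1{\Delta(p_\infty+K)}$$

is a continuous increasing bijection from $[0,M)$ onto $\mathbb R^+$. Given $p_\infty$, knowing $K$ amounts to knowing $\Delta$.

For $b\ge0$ and a nonnegative continuous function $E$ on $[0,b]$, put

$$\Gamma_bE(S)\triangleq\sigma(b)-\sigma(S)+\lambda\int_S^bK(E(u))\,du,\qquad S\in[0,b].$$

We study the equation

$$D_b=\Gamma_bD_b. \tag{2}$$

We shall also need it for pairs $(\sigma,K)$ which do not come from a firm. A pair is *admissible* if both functions are continuous, non-decreasing and null at 0, and if, for some $M>0$, $K$ is locally Lipschitzian on $[0,M)$ and constant on $[M,\infty)$.

**Lemma 2.** *Let $(\sigma,K)$ be admissible.*

1. *Eq. (2) has a unique nonnegative continuous solution $D_b$, which is non-increasing. Extended by 0 beyond $b$, it depends continuously on $(b,\sigma,K)$ for uniform convergence.*
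2. *If $E\le\Gamma_bE$, then $\Gamma_bE\le D_b$. If $E\ge\Gamma_bE$, then $\Gamma_bE\ge D_b$. In particular, $D_b$ is non-decreasing with respect to $\lambda$, $K$ and the function $\sigma(b)-\sigma(\cdot)$.*
3. *If $b<b'$, then $D_{b'}\ge D_b+\sigma(b')-\sigma(b)$ on $[0,b]$.*

**Proof.** See Appendix A. □

### 3.2. The time map

We set

$$F(b)\triangleq D_b(0),\qquad\Theta(b)\triangleq\int_0^bk(D_b(S))\,dS. \tag{3}$$

These numbers depend only on $\lambda$, on $\sigma_{|[0,b]}$ and on $K_{|[0,F(b)]}$. For a firm, Lemma 2 shows that $F$ is continuous and increasing. Since $F\ge\sigma$, there is a unique $B>0$ with $F(B)=M$.

**Proposition 3.** *For every firm, $\Theta$ is a continuous increasing bijection from $[0,B]$ onto a bounded interval $[0,T_a]$, and*

$$\bar s_0(T)=\Theta^{-1}(\min\{T,T_a\}).$$

*If $s_0\ge b=\bar s_0(T)$, there is an optimal plan along which, until the inventory vanishes, $\dot S=-1/k(D_b(S))$ and the marginal revenue is $p_\infty+K(D_b(S))$.*

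**Proof.** See Appendix B. □

Thus $\Theta(b)$ is the time needed to sell a stock $b$ when sales start at an infinite rate. Observing the threshold on $(0,T]$ amounts to observing $\Theta$ on $[0,\bar s_0(T)]$. Remark 1 and Proposition 3 also settle the two questions, on finiteness and monotonicity, left open at the end of Section 4 of Chazal et al. (2008).

If $\sigma(S)=\gamma S$, the function $t\mapsto P(t)=K(D_b(S(t)))$ satisfies $\dot P=\gamma+\lambda P$ and $P(0)=0$. For a linear storage cost we therefore have

$$\bar s_0(T)=\int_0^{\min\{T,T_a\}}\Delta\Big(p_\infty+\gamma\,\frac{e^{\lambda t}-1}{\lambda}\Big)\,dt,\qquad P(T_a)=p_a-p_\infty. \tag{4}$$

## 4. Resolution of the inverse problem

When two firms are compared, their objects carry the indices 1 and 2. All the theorems of this section are proved in Section 5.

### 4.1. The case of one unknown function

**Theorem 4.** *Consider two firms with the same discount rate and the same net demand. If $\bar s_0^1\le\bar s_0^2$ on $(0,T]$, then $s_1\ge s_2$ on $[0,\bar s_0^1(T)]$. In particular, if the thresholds coincide on $(0,T]$, then $s_1=s_2$ on $[0,\bar s_0^1(T)]$.*

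A firm which keeps less at every horizon therefore has a higher storage cost at every level that it keeps. The values of $s$ above $B$ have no effect on the threshold and cannot be recovered.

**Theorem 5.** *Consider two firms with the same discount rate, the same block price and the same convex $C^1$ storage cost. If their thresholds coincide on $(0,T]$, then $\Delta_1=\Delta_2$ on $(p_\infty,z_T]$, where*

$$z_T=p_\infty+K_1\big(F_1(\bar s_0^1(T))\big).$$

*If the thresholds coincide for all horizons, then $\Delta_1=\Delta_2$.*

Here $z_T$ is the marginal revenue when the inventory runs out. The threshold thus reveals the net demand at all the marginal revenues met along the plan, although none of them is observed.

**Example.** Suppose that $s$ is $C^1$ and that $\Delta(p_\infty+p)=(2p)^{-1/2}$ for $p\le d^2/2$, so that $k(D)=D$ on $[0,d]$. As long as $F(b)<d$, the inversion is explicit:

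$$\dot s(b)+\lambda p_\infty=\frac{\dot\Theta(b)}{\displaystyle\int_0^be^{\lambda[\Theta(b)-\Theta(S)]/2}\,dS}. \tag{5}$$

Indeed, by (2), $\phi(S)=\exp(-\frac\lambda2\int_S^bD_b)$ solves $\ddot\phi=-\frac\lambda2\dot\sigma\phi$, with $\phi(b)=1$ and $\dot\phi(b)=0$. Let $\psi$ solve the same equation with $\psi(0)=0$ and $\dot\psi(0)=1$. The Wronskian is constant, so $\dot\psi(b)=\phi(0)=e^{-\lambda\Theta(b)/2}$. Formula (5) is then the identity $\dot\sigma=-2\ddot\psi/(\lambda\psi)$.

### 4.2. The case of two unknown functions

One curve cannot determine both functions. Take a firm with $\dot c(0)\ge p_\infty$ and a number $\mu>1$. Multiply $\pi(x)-p_\infty x$, $c(y)-p_\infty y$ and $\sigma$ by $\mu$. Then $D_b$ becomes $\mu D_b$ and $k$ becomes $k(\cdot/\mu)$, so that $\Theta$ is unchanged.

We therefore observe the firm in a second environment. Its discount rate becomes $\lambda^*\ge\lambda$ and its storage cost becomes $s(S)+hS$, where $h\ge0$ is a known unit charge. The holding cost is then

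$$\sigma^*(S)=\sigma(S)+\eta S,\qquad\eta\triangleq h+(\lambda^*-\lambda)p_\infty.$$

**Theorem 6.** *Consider two firms with the same $\lambda$ and the same $p_\infty$. Assume that their storage costs are convex, $C^1$ on $\mathbb R^+$ and real analytic at 0, and that $\dot s_i(0)+\lambda p_\infty>0$ for $i=1,2$. Fix a second environment $(\lambda^*,h)$ with $\eta>0$. If, in each of the two environments, the firms have the same threshold for all horizons, then*

$$\Delta_1=\Delta_2\qquad\text{and}\qquad s_1=s_2\ \text{ on }[0,B],$$

*where $B$ is their largest threshold in the first environment.*

When $p_\infty>0$, we may take $h=0$. *The threshold curves at two discount rates then determine both the storage cost and the net demand.* When $p_\infty=0$, the rescaling above preserves the threshold at every discount rate, so the charge $h$ is needed.

Nothing beyond (H) is required of $\pi$ and $c$. Analyticity concerns only an arbitrarily small neighborhood of 0. We do not know whether it can be dropped.

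### 4.3. The attainable thresholds

We now fix $\lambda>0$ and let $\pi$, $c$ and $s$ vary.

**Theorem 7.** *Let $f:(0,\bar T]\to(0,\infty)$. There is a firm with $T_a>\bar T$ and $\bar s_0=f$ on $(0,\bar T]$ if and only if $f$ is continuous and increasing, $f(0+)=0$, and $f(T)/T\to\infty$ as $T\to0$.*

The shape of the storage cost imposes further restrictions. Given horizons $0<T_1<\dots<T_n$ and distinct positive numbers $b_1,\dots,b_n$, we say that a firm *explains* these data if $\bar s_0(T_i)=b_i$ for all $i$. We put $T_0=b_0=0$.

**Theorem 8.**

1. *Some firm explains the data if and only if $(b_i)$ is increasing.*
2. *Some firm with a convex storage cost explains the data if and only if $(b_i)$ is increasing and $(b_i/T_i)_{i\ge1}$ is decreasing. The storage cost can then be chosen smooth and strictly convex.*
3. *Some firm with a linear storage cost explains the data if and only if the slopes $(b_i-b_{i-1})/(T_i-T_{i-1})$ are positive and decreasing.*

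The ratio $\bar s_0(T)/T$ is the average rate at which the retained stock is sold over the period. Under a convex storage cost, this rate falls when the horizon lengthens, whatever the revenue and the production cost. For instance, the observations $(T,b)=(1,1),(2,3)$ refute convexity. The observations $(1,1),(2,1.1),(3,1.5)$ refute linearity but not convexity. In particular, the threshold in the convex model need not be concave in $T$.

## 5. Proofs of Theorems 4–8

### 5.1. Proof of Theorem 4

We prove a local statement, by the argument of the maximum principle for fractional derivatives (see Luchko, 2009).

**Lemma 9.** *Consider two firms with the same $\lambda$. Assume that $K_1=K_2$ on $[0,d]$, where $d\le\min\{M_1,M_2\}$. If $F_1(\beta),F_2(\beta)\le d$ and $\Theta_1\ge\Theta_2$ on $[0,\beta]$, then $\sigma_1\ge\sigma_2$ on $[0,\beta]$.*

**Proof.** We may replace both $K_i$ by $K_1(\min\{\cdot,d\})$ in (2). Suppose that $g=\sigma_2-\sigma_1$ has a positive maximum over $[0,\beta]$, attained at $b$. Then, on $[0,b]$,

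$$\Gamma_b^2D_b^1=D_b^1+g(b)-g\ge D_b^1.$$

By Lemma 2, $D_b^2\ge D_b^1+g(b)-g$. Since $g(b)>g(0)$ and $k$ is increasing, we obtain $\Theta_2(b)>\Theta_1(b)$, a contradiction. □

In the setting of Theorem 4, put $\beta=\bar s_0^1(T)$. Then $\beta\le B_1,B_2$. For $0<b\le\beta$, we have $\Theta_1(b)\le T$, hence $\bar s_0^2(\Theta_1(b))\ge b$, and so $\Theta_2(b)\le\Theta_1(b)$. Lemma 9 with $d=M$ completes the proof. □

### 5.2. Proof of Theorem 5

We first compute the derivative of $F$ in two ways.

**Lemma 10.** *Let $(\sigma,K)$ be admissible, with $\sigma$ convex, increasing and $C^1$. Assume that $K$ is positive on $(0,\infty)$ and $C^1$ on $[0,M)$, with $k(0)=0$. For $b>0$ such that $F(b)<M$, we have*

$$\dot F(b)=\dot\sigma(b)e^{\lambda\Theta(b)}=\big[\dot\sigma(0)+\lambda K(F(b))\big]\,G(b), \tag{6}$$

*where*

$$G(b)\triangleq\exp\int_0^b\frac{d\dot\sigma(S)}{\dot\sigma(S)+\lambda K(D_b(S))}.$$

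**Proof.** Extend $K$ by 0 to negative arguments. Eq. (2) is the Cauchy problem $\dot D=-\dot\sigma(S)-\lambda K(D)$, $D(b)=0$, whose right-hand side is continuous and is $C^1$ in $D$. Differentiation with respect to the initial point $b$ gives the first equality.

The function $R=\dot\sigma+\lambda K(D_b)=-\dot D_b$ is positive, continuous and of bounded variation on $[0,b]$. It satisfies

$$dR=d\dot\sigma-\lambda k(D_b)R\,dS.$$

Hence $\log R(b)-\log R(0)=\log G(b)-\lambda\Theta(b)$, which is the second equality. □

Fix $0<\beta<\bar s_0^1(T)$. Since $\Theta_1=\Theta_2$ on $[0,\beta]$, the first equality in (6) gives $F_1=F_2\triangleq F$ on this interval. Put $d=F(\beta)$ and replace each $K_i$ by $K_i(\min\{\cdot,d\})$.

The functions $K_1$ and $K_2$ may cross infinitely often. In the spirit of the inequality of Kato (1972), we compare both with $K_-\triangleq\min\{K_1,K_2\}$. Let $D_b^-$ and $F_-$ correspond to $(\sigma,K_-)$, and put

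$$\omega\triangleq\frac1{\dot\sigma(0)+\lambda K_-},\qquad\xi(b)\triangleq\int_{F_-(b)}^{F(b)}\omega,\qquad0<b<\beta.$$

By Lemma 2, $\sigma\le F_-\le F$, so $\xi\ge0$.

*Step 1. The function $\xi$ is non-increasing.* For $n\ge1$, put $K^{(n)}=(K_1^{-n}+K_2^{-n})^{-1/n}$, with $K^{(n)}(0)=0$. Then $2^{-1/n}K_-\le K^{(n)}\le K_-$, and $0\le\dot K^{(n)}\le k_1+k_2$ on $(0,d)$. Thus Lemma 10 applies to $K^{(n)}$.

By Lemma 2, $K^{(n)}(D_b^{(n)})\le K_i(D_b^i)$. The measure $d\dot\sigma$ is nonnegative, so $G^{(n)}\ge G_i$ for $i=1,2$. By (6), $\max\{G_1,G_2\}=\omega(F)\dot F$. For $0<b_0<b<\beta$, we deduce that

$$\int_{F^{(n)}(b_0)}^{F^{(n)}(b)}\frac{dy}{\dot\sigma(0)+\lambda K^{(n)}(y)}=\int_{b_0}^bG^{(n)}\ge\int_{F(b_0)}^{F(b)}\omega.$$

As $n\to\infty$, the left-hand side tends to $\int_{F_-(b_0)}^{F_-(b)}\omega$. This gives $\xi(b)\le\xi(b_0)$.

*Step 2. We have $\xi(0+)=0$.* By (2), $F(b)-\sigma(b)\le\lambda bK_i(F(b))$. Since $K_i$ is convex on $[0,d]$, for small $b$ we get

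$$K_i(\sigma(b))\ge\big[1-\lambda b\,k_i(F(b))\big]K_i(F(b))\ge\tfrac12K_i(F(b)).$$

These inequalities hold for both indices. Hence $F(b)-\sigma(b)\le2\lambda bK_-(\sigma(b))$, and $\xi(b)\le2b$.

*Step 3. Conclusion.* It follows that $\xi=0$, so $F_-=F$. By (2),

$$\int_0^bK_i(D_b^i)\,dS=\int_0^bK_-(D_b^-)\,dS.$$

Since $K_i(D_b^i)\ge K_-(D_b^i)\ge K_-(D_b^-)$, we have $K_i=K_-$ on the range $[0,F(b)]$ of $D_b^i$. Let $b\to\beta$ and then $\beta\to\bar s_0^1(T)$. We obtain $K_1=K_2$ on $[0,F(\bar s_0^1(T))]$, which is the first assertion.

If the thresholds coincide for all horizons, then $B_1=B_2=B$ and $M_1=F(B)=M_2$. The second assertion follows. □

This proof uses $\sigma$ only on $[0,\bar s_0^1(T)]$.

### 5.3. Proof of Theorem 6

A star marks the second environment. The two firms have the same $B$, $B^*$, $\Theta$ and $\Theta^*$. Put $\gamma_i=\dot\sigma_i(0)>0$.

*Step 1. We have $\gamma_1=\gamma_2$.* By (2),

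$$0\le D_b(S)-[\sigma(b)-\sigma(S)]\le\lambda(b-S)K(F(b)).$$

As $b\to0$, we therefore have, uniformly in $x\in[0,1)$,

$$D_b^i(xb)=(1+o(1))\gamma_ib(1-x),\qquad D_b^{i*}(xb)=(1+o(1))(\gamma_i+\eta)b(1-x). \tag{7}$$

Recall that $\Theta(b)/b=\int_0^1k_i(D_b^i(xb))\,dx$, with $k_i$ increasing. Fix $\rho>0$ with $\rho\ne1+\eta/\gamma_i$. By (7), for small $b$,

$$\frac{\Theta(\rho b)}{\rho b}-\frac{\Theta^*(b)}b\quad\text{has the sign of}\quad\rho-1-\frac\eta{\gamma_i}.$$

The expression on the left does not depend on $i$. Hence $\gamma_1=\gamma_2\triangleq\gamma$.

*Step 2. We have $\sigma_1=\sigma_2$ near 0.* Suppose not, and put $v=\sigma_1-\sigma_2$. By analyticity, after exchanging the firms if necessary,

$$\dot v(S)=(1+o(1))\,mAS^{m-1},\qquad A>0,\quad m\ge2.$$

Extend both $\dot\sigma_i$ by $\gamma$, and $v$ by 0, to negative arguments. Each $\dot\sigma_i$ is Lipschitzian near 0. Put

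$$u\triangleq K_2-K_1,\qquad\bar u(d)\triangleq\max_{[0,d]}|u|.$$

We introduce the mixed pair $(\sigma_0,K_0)=(\sigma_2,K_1)$ and first work in the first environment. For small $d>0$, let $b$ satisfy $F_0(b)=d$. Below, $o(1)$ refers to $d\to0$ and is uniform in $y$, and $C$ does not depend on $d$.

For $i=0,1,2$, let $X_i$ solve on $[0,2d]$

$$X_i(0)=b,\qquad\dot X_i=-w_i,\qquad w_i(y)\triangleq\frac1{\dot\sigma_i(X_i(y))+\lambda K_i(y)}.$$

On $[0,F_i(b)]$, $X_i$ is the inverse of $D_b^i$. We have $w_i=(1+o(1))/\gamma$ and, by (7), $F_i(b)=(1+o(1))d$. A change of variable and an integration by parts give

$$\Theta_i(b)=\int_0^{F_i(b)}k_iw_i\,dy=\int_0^{2d}X_i^+\,dk_i. \tag{8}$$

We evaluate $\Theta_2(b)-\Theta_0(b)$ and $\Theta_1(b)-\Theta_0(b)$, which are equal, in two different ways.

*(a) The effect of the net demand.* We have $|w_2-w_0|\le C(|X_2-X_0|+|u|)$. By Gronwall's lemma, $|X_2-X_0|$ and $|w_2-w_0|$ are at most $C\bar u(d)$ on $[0,d]$. By (8),

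$$\Theta_2(b)-\Theta_0(b)=\int_0^d\dot u\,w_0\,dy+\int_0^dk_2(w_2-w_0)\,dy+\int_d^{F_2(b)}k_2w_2\,dy.$$

The first term equals $u(d)w_0(d)-\int_0^du\,dw_0$. The total variation of $w_0$ on $[0,d]$ is $o(1)$, because $\dot\sigma_2(X_0)$ and $K_1$ are monotone with small oscillation. The second term is at most $CK_2(d)\bar u(d)$ in absolute value. Since $X_0(d)=0$, the third is at most $k_2(2d)|X_2(d)-X_0(d)|$ in absolute value. Hence

$$I(d)\triangleq\gamma\,[\Theta_2(b)-\Theta_0(b)]\quad\text{satisfies}\quad|I(d)-u(d)|\le o(1)\,\bar u(d). \tag{9}$$

*(b) The effect of the storage cost.* The difference $Z=X_1-X_0$ satisfies $Z(0)=0$ and

$$\dot Z=w_0w_1\big[\dot\sigma_1(X_1)-\dot\sigma_2(X_0)\big]=w_0w_1\dot v(X_0)+\ell Z,$$

where $|\ell|\le C$. Since $\dot v\ge0$ near 0 and $\dot X_0=-w_0$, variation of constants gives

$$\gamma Z(y)=(1+o(1))\big[v(b)-v(X_0(y))\big]=(1+o(1))A\big[b^m-X_0^+(y)^m\big].$$

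Now $\gamma X_0^\pm(y)=(1+o(1))(d-y)^\pm$ and $\gamma(b-X_0^+(y))=(1+o(1))\min\{y,d\}$. Factoring the difference of powers, we find

$$\gamma Z(y)=(1+o(1))A\gamma^{-m}\phi(y),\qquad\phi(y)\triangleq d^m-\big((d-y)^+\big)^m.$$

As $Z\ge0$, we have $X_1^+-X_0^+=(Z-X_0^-)^+$. Using (8) and $\Theta_1=\Theta_2$, we obtain

$$I(d)=\int_0^{2d}\Big[(1+o(1))A\gamma^{-m}\phi(y)-(1+o(1))(y-d)^+\Big]^+dk_1(y)>0. \tag{10}$$

*(c) The contradiction.* Repeat (a) and (b) in the second environment, with the same $d$. The functions $u$, $v$, $k_1$ and $\phi$ are unchanged. We obtain a number $I^*(d)$ satisfying (9), and satisfying (10) with $\gamma+\eta$ in place of $\gamma$.

Fix $\theta$ with $1<\theta<(1+\eta/\gamma)^m$. Comparing the integrands in (10) pointwise gives, for small $d$,

$$I(d)\ge\theta I^*(d)>0. \tag{11}$$

By (9), it follows that $\bar u(d)>0$ for all small $d>0$. We can thus choose $d_n\to0$ with $|u(d_n)|=\bar u(d_n)>0$. By (9) again, $I(d_n)/u(d_n)$ and $I^*(d_n)/u(d_n)$ both tend to 1. This contradicts (11).

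*Step 3. Propagation.* By Lemma 2, $F_i^*(b)\ge F_i(b)+\eta b$, so $B^*<B$. Let $\beta$ be the largest number in $(0,B^*]$ such that $\sigma_1=\sigma_2$ on $[0,\beta]$. It exists by Step 2.

The proof of Theorem 5, applied in the second environment, gives $F_1^*(\beta)=F_2^*(\beta)\triangleq d$ and $K_1=K_2$ on $[0,d]$. Since $F_i(\beta)<d$, there is $\beta'>\beta$ with $F_i(\beta')\le d$ for $i=1,2$. Lemma 9, applied in both directions in the first environment, gives $\sigma_1=\sigma_2$ on $[0,\beta']$.

By maximality, $\beta=B^*$. Hence $d=M_1=M_2$ and $\Delta_1=\Delta_2$. Theorem 4 then yields $s_1=s_2$ on $[0,B]$. □

### 5.4. Proof of Theorem 7

The constructions below rely on the following fact.

**Lemma 11.** *Let $Q$ be continuous, positive, decreasing and integrable on $(0,p_1]$, with $Q(0+)=\infty$. There are $\pi$ and $c$ satisfying (H), with $p_\infty=0$, $p_a>p_1$ and $\Delta=Q$ on $(0,p_1]$.*

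*In particular, every continuous increasing function on $[0,d]$ which vanishes at 0 is the restriction of the function $k$ of some $(\pi,c)$ with $p_\infty=0$ and $M>d$.*

**Proof.** Extend $Q$ affinely to $[p_1,2p_1]$, with $Q(2p_1)=0$. Take $\pi(x)=\int_0^xQ^{-1}$ and $c(y)=p_1y+y^2/2$. Then $\dot\pi$ decreases from $2p_1$ to 0, and $\pi$ is bounded by $\int_0^{2p_1}Q$. Thus (H) holds, with $p_a=p_1+a$. For $z\le p_1$ we have $y_z=0$, so $\Delta(z)=Q(z)$.

For the last assertion, let $K$ be the primitive of the given function with $K(0)=0$, and take for $Q$ the derivative of $K^{-1}$. □

The conditions of Theorem 7 are necessary, by Proposition 3 and because $\Theta(b)/b\le k(F(b))\to0$ as $b\to0$.

Conversely, put $\beta=f(\bar T)$, $\vartheta=f^{-1}$ on $[0,\beta]$, $\beta_j=2^{-j}\beta$ and $d=2e^{\lambda\bar T}$. Since $\vartheta(\beta_j)/\beta_j\to0$, Lemma 11 provides $(\pi,c)$ with $p_\infty=0$, $M>d$ and

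$$\beta_{j+1}\,k(2^{-j})\ge\vartheta(\beta_j),\qquad j\ge0. \tag{12}$$

It remains to find $\sigma=s$ such that $\Theta=\vartheta$ and $F(\beta)\le d$.

*Step 1. An a priori bound.* Fix $n$ and consider the grid $x_l=l\beta_n$, $0\le l\le2^n$. Let $\sigma$ be continuous and non-decreasing on $[0,x_l]$, null at 0 and affine on each cell. Assume that $F(x_l)<M$ and that $\Theta\le\vartheta$ at the grid points of $[0,x_l]$. We claim that

$$\sigma(\min\{\beta_j,x_l\})\le2^{1-j}\quad(j\ge0),\qquad F(x_l)\le d. \tag{13}$$

Let $j\le n$ and suppose that $x=\min\{\beta_j,x_l\}$ exceeds $\beta_{j+1}$. On $[0,\beta_{j+1}]$ we have $D_x\ge\sigma(x)-\sigma(\beta_{j+1})$. Therefore

$$\beta_{j+1}\,k\big(\sigma(x)-\sigma(\beta_{j+1})\big)\le\Theta(x)\le\vartheta(\beta_j),$$

and (12) gives $\sigma(x)-\sigma(\beta_{j+1})\le2^{-j}$. Since $\sigma$ is linear on $[0,\beta_n]$, the case $j=n$ gives $\sigma(\beta_j)\le2^{1-j}$ for all $j\ge n$. Summation then gives the first bound in (13).

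Next, $K(D)\le Dk(D)$ on $[0,M)$. Gronwall's lemma applied to (2) yields $F(x_l)\le\sigma(x_l)e^{\lambda\Theta(x_l)}\le d$.

*Step 2. Interpolation on the grid.* We construct, cell by cell, a function $\sigma_n$ with $\Theta_n=\vartheta$ on the grid and $F_n\le d$. Suppose that this has been done up to $x_{l-1}$, and let the slope on $[x_{l-1},x_l]$ increase from 0.

For the slope 0, the values of $F$ and $\Theta$ at $x_l$ equal those at $x_{l-1}$. In particular, $\Theta(x_l)<\vartheta(x_l)$. As the slope grows, $F(x_l)$ increases continuously to $\infty$. When it lies in $(d,M)$, Step 1 forces $\Theta(x_l)>\vartheta(x_l)$. Some intermediate slope therefore gives $\Theta(x_l)=\vartheta(x_l)$, and then (13) holds.

*Step 3. Passage to the limit.* The functions $\Theta_n$ are continuous and monotone, and agree with $\vartheta$ on the grids. They converge uniformly to $\vartheta$ and are thus equicontinuous.

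If $b<b'$ and $\sigma_n(b')-\sigma_n(b)\ge\varepsilon>0$, item 3 of Lemma 2 gives

$$\Theta_n(b')-\Theta_n(b)\ge b\min_{0\le y\le d-\varepsilon}[k(y+\varepsilon)-k(y)],$$

and this minimum is positive. Together with (13), this shows that $(\sigma_n)$ is bounded and equicontinuous on $[0,\beta]$.

Let $\sigma$ be the uniform limit of a subsequence. By Lemma 2, $\Theta=\vartheta$ and $F(\beta)\le d<M$. If $\sigma$ were constant on an interval, so would be $\Theta$. Hence $\sigma$ is increasing. Any continuous, increasing and unbounded extension of $\sigma$ is the required storage cost. □

### 5.5. Proof of Theorem 8

**Item 1.** Necessity follows from Proposition 3. Conversely, apply Theorem 7 to the function equal to $b_1\sqrt{T/T_1}$ on $(0,T_1]$ and interpolating the data affinely on $[T_1,T_n]$.

**Item 2.** Let $s$ be convex, let $0<b<b'\le B$, and put $\mu=b'/b$. The function $E(S)=D_{b'}(\mu S)$ satisfies, for $S\in[0,b)$,

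$$E(S)=\sigma(\mu b)-\sigma(\mu S)+\lambda\mu\int_S^bK(E)\,du>\Gamma_bE(S).$$

By Lemma 2, $E>D_b$ on $[0,b)$. Hence $\Theta(b')/b'>\Theta(b)/b$. Thus $\bar s_0(T)/T$ is decreasing on $(0,T_a]$. It is also decreasing on $[T_a,\infty)$, where $\bar s_0$ is constant. This proves necessity.

Conversely, assume that $(b_i)$ and $\kappa_i=T_i/b_i$ are increasing. Choose $\varepsilon>0$ such that the intervals $[\kappa_i-\varepsilon,\kappa_i+\varepsilon]$ are disjoint and contained in $(0,\infty)$. Let $\mathcal Q$ be their product and put $L=\kappa_n+2\varepsilon$.

For $\nu\in\mathcal Q$, let $\varphi_\nu$ be the increasing piecewise affine function through $(0,0)$, the points $(b_i,\nu_i)$ and $(b_n+1,L)$. These functions have a common Lipschitz constant. For $N\ge\lambda Lb_n$, take

$$s(S)=\sigma(S)=e^{NS}-1,\qquad k=\varphi_\nu\circ\sigma^{-1}\ \text{ on }[0,d],\qquad d=\sigma(b_n+1).$$

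By Lemma 11, these functions come from a firm. We denote its time map by $\Theta_\nu$.

Let $0<b\le b_n$. The function $E(S)=\sigma(b)e^{\lambda L(b-S)}$ is bounded by $\sigma(b+\lambda Lb/N)\le d$. Since $K(D)\le LD$ on $[0,d]$, we have $E\ge\Gamma_bE$, and so $D_b\le E$. We also have $D_b\ge\sigma(b)-\sigma$. For $S<b$, it follows that

$$b+\frac1N\log\big(1-e^{-N(b-S)}\big)\le\sigma^{-1}(D_b(S))\le b+\frac{\lambda Lb}N.$$

By dominated convergence, $\Theta_\nu(b_i)/b_i\to\varphi_\nu(b_i)=\nu_i$ as $N\to\infty$, uniformly in $\nu$.

Fix $N$ such that $|\Theta_\nu(b_i)/b_i-\nu_i|\le\varepsilon$ for all $i$ and all $\nu\in\mathcal Q$. The map

$$\nu\mapsto\Big(\kappa_i+\nu_i-\frac{\Theta_\nu(b_i)}{b_i}\Big)_{1\le i\le n}$$

sends $\mathcal Q$ into itself, and it is continuous by Lemma 2. By Brouwer's theorem it has a fixed point. At this point, $\Theta_\nu(b_i)=T_i$ for all $i$.

**Item 3.** By (4), the slopes are the means, over successive intervals, of a function which is positive and decreasing on $(0,T_a)$ and null afterwards. The $b_i$ being distinct, we have $T_{n-1}<T_a$. The slopes are therefore positive and decreasing.

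Conversely, choose a continuous, positive, decreasing function $q$ on $(0,T_n]$, with $q(0+)=\infty$, whose means over the successive intervals are the given slopes. To do so, fix $q(T_i)$ strictly between the two adjacent slopes (between 0 and the last slope for $i=n$), and then adjust the mean on each interval. Define $Q$ by $Q((e^{\lambda t}-1)/\lambda)=q(t)$, apply Lemma 11 and take $s(S)=S$. By (4), $T_a>T_n$ and $\bar s_0(T_i)=\int_0^{T_i}q=b_i$. □

## Appendix A. Proof of Lemma 2

The operator $\Gamma_b$ preserves order, and its range is bounded and equicontinuous. If $E\le\Gamma_bE$, or if $E\ge\Gamma_bE$, the iterates of $E$ are monotone and converge uniformly to a solution of (2). Taking $E=0$ proves existence.

Every solution is non-increasing and vanishes at $b$. By Gronwall's lemma, two solutions coincide from $b$ downwards until they reach the value $M$. From there on, $K$ is constant along both, so they still coincide. This proves uniqueness, and hence item 2. Continuous dependence follows from uniqueness and Ascoli's theorem.

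Finally, on $[0,b]$ we have $D_{b'}\ge\Gamma_bD_{b'}+\sigma(b')-\sigma(b)$. By item 2, $\Gamma_bD_{b'}\ge D_b$, which gives item 3. □

## Appendix B. Proof of Proposition 3

Put $\varepsilon=\lambda K(D_B(B/2))>0$. By (2), $D_B(S)\le M-\varepsilon S$ on $[0,B/2]$. Hence $\int_0^{B/2}k(D_B)\le K(M)/\varepsilon$, and $T_a\triangleq\Theta(B)$ is finite. By Lemma 2, $\Theta$ is increasing on $[0,B]$. It is continuous by dominated convergence.

We now use a standard verification argument. Put $b=\Theta^{-1}(\min\{T,T_a\})$, let $s_0\ge b$, and extend $D_b$ by 0 beyond $b$. Define

$$W(S)\triangleq\frac{M-F(b)}\lambda+\int_0^SK(D_b(u))\,du,\qquad V(S)\triangleq p_\infty S+W(S).$$

The function $W$ is $C^1$, increasing on $[0,b]$ and constant on $[b,\infty)$. Moreover, $\dot V\in[p_\infty,p_a]$ and $\int_{\dot V(S)}^{p_a}\Delta=M-D_b(S)$. By (2),

$$M-D_b(S)-s(S)-\lambda V(S)=-(\sigma(S)-\sigma(b))^+,\qquad S\ge0.$$

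Apply (1) with $z=\dot V(S(t))$; the resulting inequality extends to $z=p_\infty$ by continuity. For every plan and almost every $t$, we obtain

$$e^{-\lambda t}\big[\pi(x)-c(y)-s(S)-\pi(a)+c(a)\big]\le-\frac d{dt}\big[e^{-\lambda t}V(S)\big]-e^{-\lambda t}(\sigma(S)-\sigma(b))^+. \tag{B.1}$$

Put $C_0=p_\infty s_0+[\pi(a)-c(a)]\int_0^Te^{-\lambda t}dt$. Integration gives

$$\begin{aligned}J(\alpha,x,y)&\le C_0+W(s_0-\alpha)-e^{-\lambda T}V(S(T))-\int_0^Te^{-\lambda t}(\sigma(S)-\sigma(b))^+dt\\&\le C_0+W(b)-e^{-\lambda T}V(0).\end{aligned} \tag{B.2}$$

This bound is attained. Take $\alpha=s_0-b$ and define $S$ on $(0,\Theta(b)]$ by $t=\int_{S(t)}^bk(D_b(u))\,du$. This function is absolutely continuous, and

$$-\dot S=\frac1{k(D_b(S))}=\Delta(\dot V(S)).$$

Take $x=x_z$ and $y=y_z$ with $z=\dot V(S(t))$. These rates are integrable, since $0\le y\le a$ and $x=y-\dot S$. If $T>T_a$, then $b=B$ and $\dot V(0)=p_a$, and we continue with $x=y=a$ and $S=0$. For this plan, equality holds in (B.1) and (B.2).

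Every optimal plan therefore achieves equality in (B.2). The equality $W(s_0-\alpha)=W(b)$ gives $s_0-\alpha\ge b$. The vanishing of the integral gives $S\le b$ almost everywhere, so $s_0-\alpha=S(0+)\le b$. Hence $\alpha=s_0-b$, and $\bar s_0(T)=b$. □

## References

Afriat, S.N., 1967. The construction of utility functions from expenditure data. International Economic Review 8, 67–77.

Arrow, K.J., Karlin, S., Scarf, H., 1958. Studies in the Mathematical Theory of Inventory and Production. Stanford University Press, Stanford.

Boldrin, M., Montrucchio, L., 1986. On the indeterminacy of capital accumulation paths. Journal of Economic Theory 40, 26–39.

Chazal, M., Jouini, E., Tahraoui, R., 2003. Production planning and inventories optimization with a general storage cost function. Nonlinear Analysis 54, 1365–1395.

Chazal, M., Jouini, E., Tahraoui, R., 2008. Production planning and inventories optimization: A backward approach in the convex storage cost case. Journal of Mathematical Economics 44, 997–1023.

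Feichtinger, G., Hartl, R., 1985. Optimal pricing and production in an inventory model. European Journal of Operational Research 19, 45–56.

Kamimura, Y., 2011. A nonlinear integral transform and a global inverse bifurcation theory. Annali della Scuola Normale Superiore di Pisa, Classe di Scienze (5) 10, 863–911.

Kato, T., 1972. Schrödinger operators with singular potentials. Israel Journal of Mathematics 13, 135–148.

Klimmek, M., 2014. Parameter dependent optimal thresholds, indifference levels and inverse optimal stopping problems. Journal of Applied Probability 51, 492–511.

Kruse, T., Strack, P., 2019. An inverse optimal stopping problem for diffusion processes. Mathematics of Operations Research 44, 423–439.

Kurz, M., 1969. On the inverse optimal problem. In: Kuhn, H.W., Szegö, G.P. (Eds.), Mathematical Systems Theory and Economics. Springer, Berlin.

Luchko, Y., 2009. Maximum principle for the generalized time-fractional diffusion equation. Journal of Mathematical Analysis and Applications 351, 218–223.

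Mitra, T., Sorger, G., 1999. Rationalizing policy functions by dynamic optimization. Econometrica 67, 375–392.

Pekelman, D., 1974. Simultaneous price-production decisions. Operations Research 22, 788–794.

Urabe, M., 1962. The potential force yielding a periodic motion whose period is an arbitrary continuously differentiable function of the amplitude. Journal of Science of the Hiroshima University, Series A-I 26, 93–109.
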